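\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.3cm,vmargin=3.5cm]{geometry}
\usepackage{hyperref}

\newtheoremstyle{colon}{\medskipamount}{\medskipamount}{}{}{\bfseries}{:}{ }{}
\theoremstyle{colon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\Whole}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\dtilde}[1]{\tilde{\tilde{#1}}}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Rea}{Re}

\begin{document}

\title{A short convergence proof for the computed distribution function of a linear mixture of independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of \cite{Pit19b} (arxiv.org/abs/1906.07186) states that a Fourier algorithm for
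the distribution function of a linear mixture of independent, finitely supported random variables
converges at every point of continuity as the resolution $N$ increases. A proof of a few lines is
given here. Each atom contributes the integral of a finite geometric sum along a chord of the unit
circle. The main term is an inscribed angle, and it produces the true distribution function. The
remainder tends to zero because the chord runs inside the disc. No kernel, infinite series or
estimate of oscillation is needed. The same identity yields explicit error bounds.
\end{abstract}

\noindent\textbf{AMS 2010 Subject Classification:} 62G09, 60E10, 42A20

\section{Introduction}

In a linear bootstrap method, the resampled statistic is, given the data, a weighted sum $Z$ of
independent random variables with finitely many values. Its characteristic function is an explicit
product, so its distribution can be found by Fourier inversion in place of simulation. An algorithm
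doing this from $N$ values of the characteristic function was proposed by Pitschel \cite{Pit19a}.
For inversion methods of this type in general see \cite{AW92}, and for a recent treatment of
weighted sums with spectral filters see \cite{RG26}.

In \cite[Theorem 2]{Pit19b} it was shown, for a variant of the algorithm, that the computed
function $\tilde F$ tends to the distribution function $F_Z$ wherever $F_Z$ is continuous. The proof
uses convolutions and limits of tempered distributions and the Fourier transform of the Dirac comb.
A second, quantitative argument in the appendix there uses the $L_2$-convergence of the Fourier
series of the sawtooth function together with Abel's test. The purpose of the present text is to
prove the theorem with none of these tools.

The theorem also follows from Dirichlet's convergence theorem \cite{Dir29}, applied to the indicator
function of an interval, and this special case contains all of its difficulty. The proper comparison
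is therefore with the short proofs known for that case. One of them, which goes back to Fourier and
is given very concisely by Marin \cite{Mar12}, puts the Dirichlet kernel in closed form, integrates
by parts to sum the sawtooth series, and assembles the indicator from two sawtooth functions; see
also \cite[Appendix D.1]{MV07}. Chernoff \cite{Che80} makes the partial sums telescope and concludes
with the Riemann--Lebesgue lemma. The route of Euler and Abel obtains the sawtooth series from the
boundary values of the power series of $\log(1-w)$, see \cite[\S3.7]{HR56}.

This third route is the closest to the one taken here, and two ideas are borrowed from it. The
remainder of the logarithmic series is an integral, which Hardy \cite[Ch.~X]{Har52} estimates along
a radius. The imaginary part of the logarithm on the circle is a half angle, as in
\cite[Ch.~2, Ex.~37]{Nee97}. No novelty is claimed for either. The further simplification is to join
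the two ends of the interval directly by a chord. The sawtooth function then never appears, the
indicator comes out in one step, and the convergence rests only on $w^N \to 0$ for $\abs{w}<1$.

Section~\ref{sec:Setting} fixes the notation and section~\ref{sec:Angle} computes the angle.
Section~\ref{sec:Results} derives an exact expression for the error and reads off the theorem. The
appendix, which is not needed for the theorem, treats the rate of convergence. It includes the
$N^{-1/2}$ bound of \cite[Theorem 4]{Pit19b}, whose statement needs a correction.

\section{Setting and definitions}
\label{sec:Setting}

Observations $X_1,\dots,X_n \in \Real$ and weights $a_1,\dots,a_m \in \Real$ are fixed throughout.
Draw $X^{[1]},\dots,X^{[m]}$ independently from the empirical distribution of the observations, and
put $Z := \sum_{j=1}^m a_j X^{[j]}$. Write $A_d$ for the finite set of values of $Z$, and
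$p_z := P(Z=z)$. Thus
\[
    F_Z(x) = \sum_{z \in A_d} p_z \, 1_{z \le x},
\]
and $A_d$ is the set of discontinuities of $F_Z$.

Let $I = [x_0, x_0+T]$ be any interval containing $A_d$ in its interior, and abbreviate
$e(t) := \exp(2\pi i t/T)$. The algorithm starts from the numbers
\begin{align}
    g_k := \prod_{j=1}^m \Big( \frac1n \sum_{s=1}^n e(-a_j X_s)^k \Big)
         = \sum_{z \in A_d} p_z \, e(-z)^k, \qquad k \in \Whole, \label{eqn:g}
\end{align}
where the second equality holds by independence. At resolution $N \ge 1$, set
\begin{align}
    \tilde f(x) := \frac1N \sum_{\abs{k}<N} g_k \, e(x)^k, \qquad
    \tilde F(x) := \int_{-\infty}^x \frac{N}{T} \, \tilde f(\xi) \, 1_I(\xi) \dd\xi. \label{eqn:F}
\end{align}
In \cite{Pit19b}, the extreme values of $Z$ satisfy $z_{min}<0<z_{max}$, and
$I = [\kappa z_{min}, \kappa z_{max}]$ with $\kappa = T/(z_{max}-z_{min}) > 1$. This is a special
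case of the above.

\section{Towards the convergence proof: An inscribed angle}
\label{sec:Angle}

Let $D := \{ w \in \Complex : \abs{w} \le 1,\ \Rea w < 1\}$, the closed unit disc without the
point $1$. This set is convex. For $x \in I \setminus A_d$ and $z \in A_d$ one has $-T < x_0-z < 0$
and $0 < \abs{x-z} < T$, so the two points
\[
    u_z := e(x_0 - z), \qquad v_z := e(x-z)
\]
of the unit circle belong to $D$. Let $\gamma_z$ be any polygonal path in $D$ from $u_z$ to $v_z$,
for example the chord.

\begin{lemma}
\label{lem:Angle}
For $x \in I \setminus A_d$ and $z \in A_d$,
\begin{align}
    \frac{x-x_0}{T} + \frac1\pi \Imag \int_{\gamma_z} \frac{\mathrm{d}w}{1-w} = 1_{z \le x}.
\end{align}
\end{lemma}

\noindent Proof: Since $\Rea(1-w)>0$ on $D$, the principal branch of $-\log(1-w)$ is a primitive of
the integrand. The imaginary part of the integral is therefore $\arg(1-u_z) - \arg(1-v_z)$. From
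$1-e(t) = -2i \sin(\pi t/T) \exp(\pi i t/T)$ one reads off
\begin{align}
    \frac1\pi \arg(1-e(t)) = \frac{t}{T} + \frac12 - 1_{t>0} \qquad \text{for } 0<\abs{t}<T.
    \label{eqn:arg}
\end{align}
Insert $t = x_0-z$ and $t = x-z$, and subtract. \qed

\begin{remark}
This is the inscribed angle theorem. Seen from the point $1$, the chord subtends half of the central
angle $2\pi(x-x_0)/T$, unless $1$ lies on the arc from $u_z$ to $v_z$. In that case, which is the
case $z<x$, the signed angle is smaller by $\pi$.
\end{remark}

\section{Exact error at finite $N$ and asymptotic result}
\label{sec:Results}

\begin{theorem}
\label{thm:Error}
For every $N \ge 1$ and $x \in I \setminus A_d$,
\begin{align}
    F_Z(x) - \tilde F(x) = \frac1\pi \sum_{z \in A_d} p_z \, \Imag \int_{\gamma_z} \frac{w^{N-1}}{1-w} \dd w.
    \label{eqn:Error}
\end{align}
\end{theorem}

\noindent Proof: Insert \eqref{eqn:g} in \eqref{eqn:F}, integrate the finitely many terms, and pair
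the conjugate terms $k$ and $-k$. This gives
\begin{align}
    \tilde F(x) = \sum_{z \in A_d} p_z \Big( \frac{x-x_0}{T}
        + \frac1\pi \Imag \sum_{k=1}^{N-1} \frac{v_z^k - u_z^k}{k} \Big). \label{eqn:Explicit}
\end{align}
The inner sum is
\[
    \int_{\gamma_z} \sum_{k=1}^{N-1} w^{k-1} \dd w
      = \int_{\gamma_z} \frac{\mathrm{d}w}{1-w} - \int_{\gamma_z} \frac{w^{N-1}}{1-w} \dd w,
\]
and Lemma~\ref{lem:Angle} turns \eqref{eqn:Explicit} into \eqref{eqn:Error}. \qed

\subsection{Asymptotics}

The following is the main theorem of \cite{Pit19b}.

\begin{theorem}
\label{thm:Main}
For every $x \in \Real \setminus A_d$, one has $\tilde F(x) \to F_Z(x)$ as $N \to \infty$.
\end{theorem}

\noindent Proof: Both functions equal $0$ for $x \le x_0$, and both equal $g_0 = 1$ for
$x \ge x_0+T$. For $x$ in between, $u_z \ne v_z$; take for $\gamma_z$ the chord. The integrand in
\eqref{eqn:Error} is bounded by $1/\operatorname{dist}(1,\gamma_z)$ for all $N$. It tends to zero at
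every point of the chord other than its two ends, because there $\abs{w}<1$. By bounded convergence,
each of the finitely many integrals tends to zero. \qed

\subsection{The values returned by the algorithm}

For completeness, the link between $\tilde F$ and the output of ``Algorithm 2'' is recalled from
\cite[Lemma 2]{Pit19b}. Let $l_0 := \lfloor N \kappa z_{min}/T \rfloor$, $c_0 := 1$, and
$c_k := (\exp(2\pi i k/N)-1)/(2\pi i k/N)$ for $k \ne 0$. The algorithm returns
\[
    \dtilde F_l := \sum_{s=l_0}^{l-1} \frac1N \sum_{\abs{k}<N} c_k \, g_k \, e(sT/N)^k,
    \qquad l = l_0, \dots, l_0+N-1.
\]

\begin{lemma}
\label{lem:Grid}
If $\tilde F$ is formed with $x_0 = l_0 T/N$, then $\dtilde F_l = \tilde F(lT/N)$ for all these $l$.
\end{lemma}

\noindent Proof: One has $\frac1T \int_{sT/N}^{(s+1)T/N} e(\xi)^k \dd\xi = \frac1N c_k \, e(sT/N)^k$.
Multiply by $g_k$ and sum over $k$ and $s$. \qed

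\medskip
Here the grid and the point $x_0$ move with $N$. This does no harm. Since
$l_0T/N \to \kappa z_{min}$, the set $A_d$ lies inside $I$ and stays bounded away from its ends for
large $N$. The bound \eqref{eqn:Pointwise} below then shows that
$\dtilde F_l - F_Z(lT/N) = \mathcal{O}(1/N)$, uniformly over the grid points that keep a given
positive distance from $A_d$.

\section{Conclusion}

The convergence theorem of \cite{Pit19b} has been derived from a finite geometric sum and one
elementary angle. The argument gives the error exactly, as an integral whose path may be chosen
freely. The chord makes the convergence evident, and a path through the centre of the disc gives
the numerical bounds of the appendix.

\appendix
\section{Rate of convergence of $\tilde F(\cdot)$}

\subsection{Analysis of the integral along a radius}

Let $\norm{t}$ denote the distance from $t/T$ to the nearest integer. For $t \notin T\Whole$ put
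\[
    r_N(t) := \frac1\pi \Imag \int_0^{e(t)} \frac{w^{N-1}}{1-w} \dd w,
\]
integrated along the radius. With the path $u_z \to 0 \to v_z$, Theorem~\ref{thm:Error} reads
\begin{align}
    F_Z(x) - \tilde F(x) = \sum_{z \in A_d} p_z \big( r_N(x-z) - r_N(x_0-z) \big),
    \qquad x \in I \setminus A_d. \label{eqn:Radii}
\end{align}
Estimates of the following type are classical, compare \cite[Ch.~X]{Har52} and
\cite[Appendix D.1]{MV07}.

\begin{lemma}
\label{lem:Radius}
For $t \notin T\Whole$ one has $\abs{r_N(t)} \le \min\big( \tfrac12, \tfrac{1}{2\pi N \norm{t}} \big)$.
\end{lemma}

\noindent Proof: Let $v = e(t)$ and $0 \le s \le 1$. Then
\[
    4\norm{t} \le 2\sin(\pi\norm{t}) = \abs{1-v} \le \abs{1-sv} + (1-s) \le 2\abs{1-sv}.
\]
Hence $\abs{r_N(t)} \le (2\pi\norm{t})^{-1} \int_0^1 s^{N-1} \dd s$, which is the second bound. It
implies the first if $\norm{t} \ge 1/(\pi N)$. As $r_N$ is odd and $T$-periodic, it remains to
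consider $0 < \tau := t/T < 1/(\pi N)$. By the geometric sum and \eqref{eqn:arg},
\[
    r_N(t) = \frac12 - \tau - \sum_{k=1}^{N-1} \frac{\sin(2\pi k\tau)}{\pi k}.
\]
Each term of the sum lies in $[0,2\tau]$, so
$\frac12 \ge r_N(t) \ge \frac12 - 2N\tau > -\frac12$. \qed

\medskip
In particular, if $x \in I$ and every point of $A_d$ is at distance at least $d>0$ from $x$ and from
both ends of $I$, then $\norm{x-z}, \norm{x_0-z} \ge d/T$ for all $z \in A_d$, and so
\begin{align}
    \abs{\tilde F(x) - F_Z(x)} \le \frac{T}{\pi d N}. \label{eqn:Pointwise}
\end{align}

\subsection{The uniform bound}

In \cite[Theorem 4]{Pit19b}, the error on $I \setminus A_d$ is asserted to be at most
\[
    B := 2\sqrt{M_2/(2\pi)} \cdot N^{-1/2},
\]
under the assumption
\begin{align}
    P(\abs{Z-y} \le T\epsilon^*) \le M_2 \, \epsilon^* \quad \text{for all } y \in \Real.
    \label{eqn:M2}
\end{align}
The statement leaves $\epsilon^*$ unspecified. Since $Z$ has atoms, \eqref{eqn:M2} cannot hold for
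all $\epsilon^*>0$. The proof given there uses it at the single value
\begin{align}
    \epsilon^* = \sqrt{2/(\pi M_2 N)}, \label{eqn:eps}
\end{align}
and this reading is adopted here. The division into near and far atoms below is taken from that proof.

\begin{theorem}
\label{thm:Uniform}
Let $M_2>0$, and assume \eqref{eqn:M2} for the value \eqref{eqn:eps}. Then for all
$x \in I \setminus A_d$, the error $\abs{\tilde F(x) - F_Z(x)}$ is at most
\begin{itemize}
    \item[i)] $B$, if every point of $A_d$ is farther than $T\epsilon^*$ from both ends of $I$;
    \item[ii)] $\frac32 B$, if \eqref{eqn:M2} holds with distances measured modulo $T$;
    \item[iii)] $\frac52 B$ in all cases.
\end{itemize}
\end{theorem}

\noindent Proof: Note that $M_2\epsilon^* = B$ and $1/(\pi N\epsilon^*) = B/2$. Put
$q(y) := P(\norm{Z-y} \le \epsilon^*)$. In \eqref{eqn:Radii}, use the first bound of
Lemma~\ref{lem:Radius} for arguments with $\norm{t} \le \epsilon^*$ and the second for the others:
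\[
    \abs{\tilde F(x) - F_Z(x)} \le \frac{q(x) + q(x_0)}{2} + \frac{1}{\pi N \epsilon^*}
        = \frac{q(x) + q(x_0) + B}{2}.
\]
In case i), $q(x_0) = 0$, and no atom is within $T\epsilon^*$ of $x+jT$ for an integer $j \ne 0$, so
$q(x) \le B$. In case ii), $q \le B$ everywhere. In general $q \le 2B$: as $I$ has length $T$, there
are two points of $y+T\Whole$ such that every atom has one of them as a nearest point in
$y+T\Whole$, and \eqref{eqn:M2} applies to each. \qed

\begin{remark}
The argument in \cite{Pit19b} arrives at $M_2\epsilon^* + 2/(\pi N\epsilon^*)$, whose minimum is
$2B$ and not $B$. It also needs distances modulo $T$ in order to apply its Lemma 3. Part ii) thus
improves on what that argument yields.

The bound $B$ can fail without an additional condition such as the one in i). Let $Z$ be uniform on
$\{-\eta, \frac34\}$ with $\eta>0$ small, and take $T=1$, $x_0 = \kappa z_{min}$, $N=6$ and
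$M_2 = 3\pi/4$. Then $B = \frac12$ and $2\epsilon^* = 4/(3\pi) < \frac34$, so \eqref{eqn:M2} holds.
At $x = \frac34+\eta$ one has $F_Z(x) = 1$, while by \eqref{eqn:Explicit}
\[
    \tilde F(x) \to \frac34 - \frac1\pi \Big( 1 - \frac13 + \frac15 \Big) \qquad \text{as } \eta \to 0.
\]
The error therefore tends to $\frac14 + \frac{13}{15\pi} > \frac12$.
\end{remark}

\end{document}
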